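# THE SMOOTHING THRESHOLD FOR THE RANDOM WALK ON THE CUBES THAT MEET A CONVEX BODY

Claude

*Autonomous unpublished manuscript*

## Abstract

Dyer, Frieze and Kannan sample from a convex body $K\subset\mathbf R^n$ by walking on the grid cubes of side $\delta$ that meet its $\alpha$-neighbourhood. They asked whether one may take $\alpha=0$. We determine how large $\alpha$ must be for this walk to mix rapidly from every starting cube. Suppose $K$ lies between concentric balls of radii $1$ and $r\ge1+\epsilon$, with $\epsilon$ fixed, that $\delta\le n^{-3/2}$, and that $r$ and $1/\delta$ are polynomially bounded. Then the threshold has order
$$\delta\,\min\{r\sqrt n,\ n/\sqrt{\log n}\}.$$
With $\alpha=0$, mixing can take exponentially many steps even when $r=1+\epsilon$. With the original parameters, the worst mixing time of the lazy walk is $\Theta(n^9)$.

## Introduction

The volume algorithm of Dyer, Frieze and Kannan [1989] rests on a walk over the cubes of side $\delta$ that meet $K(\alpha)$, the set of points within distance $\alpha$ of $K$. They take $\alpha/\delta$ of order $n^{3/2}$ and bound the relaxation time by $O(n^{19})$. Their Remark 5 proposes that the walk mixes rapidly on well-rounded bodies with no enlargement. Their Remark 8 conjectures that the exponent 19 can be lowered, and notes that it cannot go below 8.

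We show that the proposal is false, find the amount of smoothing that is needed, and prove that the correct exponent is 9. The obstruction survives the removal of corners. Even when the boundary has radius of curvature $n^{0.99}\delta$ or more everywhere, the graph of cubes can have very narrow necks. Such a neck can slow the walk by a factor $\exp(\Theta(\min\{n,(n\delta/\alpha)^2\}))$, and we prove that no body does worse.

Later algorithms avoided the question. Lovász and Simonovits [1990] weakened conductance so that small sets could be ignored, which calls for a well-spread start. Applegate and Kannan [1991] and Frieze, Kannan and Polson [1994] treated grid walks with slowly varying weights. Narayanan, Rajaraman and Srivastava [2022] used cubes that shrink near the boundary. Diameter-squared bounds for walks on convex sets of lattice points appear in Diaconis and Saloff-Coste [1996] and Virág [1998], but in fixed dimension. We know of no earlier determination of the smoothing threshold or of the sharp exponent.

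Several ideas are borrowed. Mazo and Odlyzko [1990] used theta functions to show that the number of lattice points in a high-dimensional ball can depend exponentially on its centre. Our first example perturbs the ball so that this dependence persists at much larger radii. It then sweeps the perturbed ball along a skew cylinder, a shape used by Laddha and Vempala [2020] for another walk. Our upper bounds use randomised rounding, as Kannan and Vempala [1997] did for lattice points in polytopes. They pass from a continuous inequality to a discrete one in the spirit of Frieze, Kannan and Polson.

The results are stated in §1. The examples are in §2 and the matching upper bounds in §3. Three supporting Propositions are deferred to §4.

### Notation and values used throughout

We rescale so that the grid cubes, which are closed, have side 1, and put
$$a=\alpha/\delta,\qquad \rho=1/\delta,\qquad \Lambda=\min\{n,\ 1+n^2/a^2\},$$
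with $\Lambda=n$ when $a=0$.

$B$ is the unit ball, $K(a)=K+aB$, and $\mathbf 1=(1,\dots,1)$. A convex body is *$(\rho,r)$-rounded* if $\rho B\subseteq K\subseteq r\rho B$ after translation by an integer vector.

The letters $c,C$ denote positive absolute constants, which may change from line to line. The constant $c_\epsilon$ may depend on $\epsilon$. The dimension $n$ is always sufficiently large, depending on $\epsilon$ where $\epsilon$ appears.

## 1. The random walk

Let $\Omega$ be the set of grid cubes meeting $K(a)$. Two cubes are adjacent if they share a facet. The walk moves to each adjacent cube of $\Omega$ with probability $1/(4n)$ and otherwise stays put. This is the "natural" walk of Dyer, Frieze and Kannan, made lazy. Its stationary distribution is uniform.

Let $\mathcal E(f)$ be the sum of $(f(z)-f(z'))^2$ over the edges $\{z,z'\}$ of $\Omega$. The relaxation time, or inverse spectral gap, is
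$$\tau_{\rm rel}=4n\max_f\ \frac{\min_\kappa\sum_{z\in\Omega}(f(z)-\kappa)^2}{\mathcal E(f)}.\tag{1}$$
Let $\tau_{\rm mix}$ be the first time at which all transition probabilities lie between $1/(2|\Omega|)$ and $3/(2|\Omega|)$. The worst-start total variation mixing time lies between $(\tau_{\rm rel}-1)\log2$ and $\tau_{\rm mix}$. We therefore bound $\tau_{\rm rel}$ from below and $\tau_{\rm mix}$ from above.

**Theorem 1** Let $a\ge0$.

(i) If $D\ge\sqrt n$ and $K(a)$ has diameter at most $D$, then $\tau_{\rm mix}\le e^{C\Lambda}nD^2$.

(ii) For each $D\ge C(a+\sqrt n)$ there is a convex body $K$ such that $K(a)$ has diameter at most $D$ and $\tau_{\rm rel}\ge c\,e^{c\Lambda}nD^2$.

The next theorem shows when roundedness removes the exponential factor.

**Theorem 2** Fix $0<\epsilon<1$. Let $r\ge1+\epsilon$, $\rho\ge n^{3/2}$ and $0\le a\le\rho$.

(i) If $a\ge100r\sqrt n$, then every $(\rho,r)$-rounded body has $\tau_{\rm mix}\le n^C(r\rho)^2$.

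(ii) If $a\le c_\epsilon r\sqrt n$, then some $(\rho,r)$-rounded body has $\tau_{\rm rel}\ge c_\epsilon e^{c_\epsilon\Lambda}$.

**Corollary 1** In the setting of Theorem 2, suppose $r$ and $\rho$ are polynomially bounded, and let $a^*=\min\{r\sqrt n,\ n/\sqrt{\log n}\}$. The worst mixing time over $(\rho,r)$-rounded bodies is polynomial if $a\ge100a^*$, superpolynomial if $a=o(a^*)$, and $e^{\Theta(n)}$ if $a=0$.

**Proof** Apply Theorem 2, and Theorem 1(i) with $D=4r\rho$. ■

**Corollary 2** Take the original values $r=\sqrt n(n+1)$, $\rho=20n^{5/2}$ and $a=12\sqrt2\,n^{3/2}$. The worst values of $\tau_{\rm rel}$ and $\tau_{\rm mix}$ over $(\rho,r)$-rounded bodies are both $\Theta(n^9)$.

**Proof** Here $\Lambda\le2$ and $D=O(n^4)$, which gives the upper bound. For the lower bound take $K=[-\rho,\rho]^{n-1}\times[-r\rho/2,r\rho/2]$, and let $f$ be the last coordinate of a cube's centre. The levels of $f$ that meet $K$ all have the same size, and the $O(a)$ other levels are no larger. So the numerator in (1) is at least $c|\Omega|(r\rho)^2$, while $\mathcal E(f)\le|\Omega|$. ■

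## 2. Bodies on which the chain mixes slowly

Put $m=n-1$ and
$$\varphi(x)=\frac{x^2}2+\frac{1-\cos2\pi x}{4\pi^2},\qquad \Phi(x)=\sum_{i=1}^m\varphi(x_i),\qquad O_u=\{x\in\mathbf R^m:\Phi(x)\le u^2\}.$$
We have $\varphi\ge x^2/2$ and $0\le\varphi''\le2$. Since $0\le\varphi(x-\varphi'(x)/2)\le\varphi(x)-\varphi'(x)^2/4$, the function $\sqrt\Phi$ is 1-Lipschitz.

Let $N(u,t)$ be the number of grid cubes of $\mathbf R^m$ that meet $O_u+t\mathbf 1$. It has period 1 in $t$. Set
$$\sigma=\max\{10,\ 50a/\sqrt m\},\qquad \eta=\frac{\sqrt m}{1000\,\sigma},$$
so that $m/\sigma^2\ge c(\Lambda-1)$. Let $M$ be the least multiple of 6 with $M\ge\max\{\sqrt m,2000\sigma\}$. Proposition 1 of §4 supplies $u\in[\sigma\sqrt{m/10},\ \sigma\sqrt{2m}]$ for which
$$W=\sum_{0\le j<M/6}N\Big(u,\frac jM\Big),\qquad W'=\sum_{0\le j<M/6}N\Big(u+\eta,\frac jM+\frac12\Big)$$
satisfy
$$W/W'\ge c\,e^{c\Lambda}.\tag{2}$$

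For $p=(x,s)\in\mathbf R^m\times\mathbf R$ write $\bar p=x-(s/M)\mathbf 1$, and note that $|\bar p|\le\sqrt2|p|$. For an integer $k\ge2$ define
$$\Psi(p)=\Phi(\bar p)+\tfrac12\operatorname{dist}(s,[0,kM])^2,\qquad P_k=\{p:\Psi(p)\le u^2\}.$$

**Lemma 1** The diameter of $P_k$ is at most $2kM+5u$, and $P_k=K_k(a)$ for some convex body $K_k$.

**Proof** The function $\Psi$ is convex, has 5-Lipschitz gradient, and vanishes on the segment from $0$ to $(k\mathbf 1,kM)$. The distance from $p\in P_k$ to this segment is at most $|\bar p|+\sqrt2\operatorname{dist}(s,[0,kM])\le\sqrt6\,u$. This bounds the diameter.

By convexity it also gives $|\nabla\Psi(p)|\ge u/\sqrt6$ for $p\in\partial P_k$. For such $p$,
$$\Psi(p')\le u^2+\nabla\Psi(p)\cdot(p'-p)+\tfrac52|p'-p|^2.$$
So $p$ lies in a ball of radius $|\nabla\Psi(p)|/5\ge u/13>a$ contained in $P_k$. Let $K_k=\{p:p+aB\subseteq P_k\}$. Then $K_k(a)$ is a convex subset of $P_k$ containing $\partial P_k$, and so equals $P_k$. ■

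**Proof of Theorem 1(ii)** Both $M$ and $u$ are $O(a+\sqrt n)$. Take $k=\lfloor D/(4M)\rfloor\ge2$ and $K=K_k$. The diameter of $K(a)$ is then at most $D$.

Call the states with $j\le s\le j+1$ *layer $j$*. For $0\le j<kM$, this layer has at least $N(u,j/M)$ states. Since $\sqrt m/M\le\eta/2$, it has at most $N(u+\eta,j/M)$ states whenever
$$\bar p\in O_{u+\eta/2}\quad\text{for all }p=(x,s)\in K(a)\text{ with }j\le s\le j+1.\tag{3}$$
This holds for $K(a)=P_k$.

For $0\le i<k$, let *neck $i$* consist of the $M/6$ layers starting at $iM+M/2$. Let $f$ be constant on layers and zero on layer 0. It increases by 1 from layer $j$ to layer $j+1$ when $j$ is in a neck, and is otherwise unchanged. Each state has at most one neighbour in the next layer, so $\mathcal E(f)\le kW'$.

For each $0\le i<k$, the function $f$ takes the value $iM/6$ on at least $W$ states. By (1) and (2),
$$\tau_{\rm rel}\ge4n\,\frac{W(M/6)^2\,k(k^2-1)/12}{kW'}\ge c\,e^{c\Lambda}nD^2.\qquad■$$

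Bodies close to a ball need a different construction. We attach a corner of a box to a large ball, so that few of the cubes near the box lead away from it.

**Lemma 2** For each $0<\epsilon<1$ there is $a_0>0$ with the following property. If $\rho\ge n^{3/2}$ and $a\le a_0\sqrt n$, then some $(\rho,1+\epsilon)$-rounded body has $\tau_{\rm rel}\ge e^{a_0n}$.

**Proof** Define $\omega\in(0,1)$ by $(1-\omega^2)^{-1/2}=1+\epsilon/2$. Let
$$b=\lceil500/\omega^2\rceil,\qquad Y=[\tfrac12,b-\tfrac12]^n,\qquad \ell(x)=\sum_i x_i.$$
Label each cube by its upper corner $z\in\mathbf Z^n$. Let $\hat z$ be the nearest point of $Y$ to $z$. We use the same notation for single coordinates.

Put $Z=\sum_{k=1}^be^{\hat k/b}\ge b$. Give $z\in\{1,\dots,b\}^n$ the probability $e^{\ell(\hat z)/b}/Z^n$, and define
$$s=\mathbf E\,\ell(\hat z)-b\sqrt n,\qquad K_0=\{x\in Y:\ell(x)\ge s\},\qquad N_0=Z^ne^{-s/b}.$$
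The variance of $\ell(\hat z)$ is at most $nb^2/4$, so $s\le\ell(\hat z)\le s+2b\sqrt n$ with probability at least $3/4$. Each such cube contains the point $\hat z\in K_0$. Hence at least $\frac34e^{-2\sqrt n}N_0$ cubes of $\{1,\dots,b\}^n$ meet $K_0$.

Let $x_0=(b-\frac12)\mathbf 1\in K_0$. Choose a positive integer multiple $o$ of $\mathbf 1$ with
$$0\le|o-x_0|-(1+\epsilon/2)\rho\le\sqrt n,$$
and let $K$ be the convex hull of $K_0$ and $o+\rho B$. This body is $(\rho,1+\epsilon)$-rounded.

The ball $o+\rho B$ lies in the cone $\{x_0+w:\ell(w)\ge\omega\sqrt n|w|\}$. The function $\ell(x)-\omega\sqrt n\operatorname{dist}(x,Y)$ is therefore at least $s$ on both the ball and $K_0$. It is concave and $2\sqrt n$-Lipschitz, so
$$\ell(x)\ge s-2a_0n+\omega\sqrt n\operatorname{dist}(x,Y)\qquad(x\in K(a)).\tag{4}$$

Let $j(z)$ be the $\ell_1$ distance from $z$ to $\{1,\dots,b\}^n$, and let $v(z)=\#\{i:z_i\ge b\}$. For a constant $0<\theta\le\frac12$ to be chosen, let $J=\lceil\theta n\rceil$ and $S=\{z\in\Omega:j(z)\le J\}$. Every edge leaving $S$ starts at a state with $j(z)=J$. We count these states.

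Take a point $x\in K(a)$ in such a cube. A coordinate contributing $j_i\ge1$ to $j(z)$ contributes at least $(j_i-\frac12)^2\ge j_i/4$ to $\operatorname{dist}(x,Y)^2$. Thus $\operatorname{dist}(x,Y)\ge\sqrt J/2$. Also
$$\ell(x)-\ell(\hat z)\le\sum_i(x_i-b+\tfrac12)_+\le\min\{\sqrt{v(z)}\operatorname{dist}(x,Y),\ v(z)+J\}.$$
By (4), one of the following holds:

(a) $v(z)\le\omega^2n/4$ and $\ell(\hat z)\ge s-2a_0n+\omega\sqrt{nJ}/4$;

(b) $v(z)>\omega^2n/4$ and $\ell(\hat z)\ge s-2a_0n-v(z)-J$.

Summing one coordinate at a time gives
$$\sum_{z\in\mathbf Z^n}\theta^{j(z)}e^{\ell(\hat z)/b}\le(Z+11\theta)^n\le Z^ne^{\theta n},$$
$$\sum_{z\in\mathbf Z^n}\theta^{j(z)}e^{\ell(\hat z)/b+2v(z)}\le(Z+61)^n\le Z^ne^{\omega^2n/8}.$$
Use the first sum for (a) and the second for (b). Up to a factor depending only on $\theta$, the two counts are at most
$$N_0\exp\Big(n\Big[\theta\log\frac e\theta+2a_0-\frac{\omega\sqrt\theta}{4b}\Big]\Big),\qquad N_0\exp\Big(n\Big[\theta\log\frac e\theta+2a_0-\frac{\omega^2}8\Big]\Big).$$
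Choose $\theta$, and then $a_0$, so small that both square brackets are at most $-2a_0$.

Now $O(nN_0e^{-2a_0n})$ edges leave $S$, while $|S|\ge\frac34e^{-2\sqrt n}N_0$. Finally $|S|\le2^J(b+2)^n$ and $|\Omega|\ge\operatorname{Vol}(\rho B)\ge(2n)^n$, so $|S|\le|\Omega|/2$. Putting the indicator of $S$ into (1) proves the Lemma. ■

**Proof of Theorem 2(ii)** By Lemma 2 we may assume $a>a_0\sqrt n$. Then $\sigma\le C_\epsilon a/\sqrt n$. By taking $c_\epsilon$ small we can therefore make $r/\sigma$ exceed any given absolute constant. If $\sigma>\sqrt m$, then $\Lambda\le C$ and the claim follows from $\tau_{\rm rel}\ge1$. So assume $\sigma\le\sqrt m$, whence $M\le C\sqrt m$ and $u\le Cn$.

Choose an integer $l$ with $r\rho/4\le lM\le r\rho/2$, and put $o=(l\mathbf 1,lM)$. Let $K$ be the convex hull of $K_2$ and $o+\rho B$. It is $(\rho,r)$-rounded, and $K(a)$ is the convex hull of $P_2$ and $o+(\rho+a)B$.

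We check (3) for $0\le j<M$. Suppose $p=(1-\theta)p_1+\theta p_2$ has last coordinate at most $M$, where $p_1\in P_2$ and $p_2\in o+(\rho+a)B$. Let $t\ge0$ be the negative part of the last coordinate of $p_1$. The last coordinate of $p_2$ is at least $r\rho/8$, so $\theta\le8(M+t)/(r\rho)$.

Moreover $\Phi((1-\theta)\bar p_1)\le u^2-t^2/2$ and $|\bar p_2|\le3\rho$. For $r/\sigma$ large, this gives
$$\sqrt{\Phi(\bar p)}\le u-\frac{t^2}{4u}+\frac{24(M+t)}r\le u+\frac{24M}r+\frac{576u}{r^2}\le u+\frac\eta2.$$
Let $f$ increase as before, but only across neck 0. Then $\mathcal E(f)\le W'$, and $f$ takes each of the values $0$ and $M/6$ on at least $W$ states. Apply (1) and (2). ■

## 3. The examples are best possible

From now on we label cubes by their centres, and translate so that the centres form $\mathbf Z^n$. Let $Q=[-\frac12,\frac12]^n$ and $G=K+Q$. Write $q(x)$ for the nearest point of $G$ to $x$, and put $y(x)=x-q(x)$ and $d(x)=|y(x)|$. The maps $q$ and $y$ are 1-Lipschitz, and
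$$\Omega=\{z\in\mathbf Z^n:d(z)\le a\}.$$

**Lemma 3** Under the hypotheses of Theorem 1(i), there are a convex body $L$ of diameter at most $3D$ and a linear map $f\mapsto F$ from functions on $\Omega$ to Lipschitz functions on $L$. The map preserves constants and non-negativity, and
$$\int_L|\nabla F|^2\le A\,\mathcal E(f),\qquad \sum_\Omega f^2\le A\Big(\int_LF^2+\sqrt n\,\mathcal E(f)\Big),\qquad \int_L|F|\le A\sum_\Omega|f|,\tag{5}$$
where $A=e^{C\Lambda}$. Under the hypotheses of Theorem 2(i) we may take $D=4r\rho$ and $A=n^C$.

We first deduce the upper bounds from this Lemma, using two published results.

The first is the isoperimetric inequality of Bobkov [1999]. For the uniform probability measure on a convex body of diameter $\Delta$, it gives a set of measure $\theta$ boundary measure at least $\theta\log(1/\theta)/(2\Delta)$. Suppose $H\ge0$ is Lipschitz and is non-zero on at most a fraction $\theta\le\frac12$ of $L$. The co-area inequality for $H^2$ and Cauchy–Schwarz then give
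$$\int_LH^2\le\frac{CD^2}{\log^2(1/\theta)}\int_L|\nabla H|^2.\tag{6}$$

The second is Corollary 2.1 of Goel, Montenegro and Tetali [2006]. Let $R(v)\le\tau_{\rm rel}$ be the quantity in (1) with the maximum restricted to non-constant $f\ge0$ supported on at most $v|\Omega|$ states. Their bound for lazy chains gives
$$\tau_{\rm mix}\le2+4\int_{4/|\Omega|}^8R(v)\,\frac{dv}v.\tag{7}$$

**Proof of Theorems 1(i) and 2(i)** Let $\kappa$ be a median of $F$. Apply (6) to $(F-\kappa)_\pm$ and (5) to $f-\kappa$. This gives $\tau_{\rm rel}\le CA^2nD^2$.

Taking $f=1$ in (5) shows that $|\Omega|\le A\operatorname{Vol}L$. So if $f\ge0$ is supported on at most $v|\Omega|$ states, then
$$\Big(\int_LF\Big)^2\le A^3v\operatorname{Vol}(L)\sum f^2.$$
Suppose $v\le1/(16A^8)$, and put $b=\int_LF/(v^{1/4}\operatorname{Vol}L)$. By Markov's inequality, (6) applies to $(F-b)_+$ with $\theta=v^{1/4}$. As $F^2\le2(F-b)_+^2+2b^2$, we obtain
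$$\sum f^2\le CA^2\Big(\frac{D^2}{\log^2(1/v)}+\sqrt n\Big)\mathcal E(f)+2A^4\sqrt v\sum f^2.$$
The last term is at most half the left side, so this bounds $R(v)$. Using $R(v)\le\tau_{\rm rel}$ for larger $v$, we get from (7)
$$\tau_{\rm mix}\le CA^2n\big(D^2\log(2A)+\sqrt n\log|\Omega|\big).$$
Now $\sqrt n\log|\Omega|\le n^{3/2}\log(D+2)\le C(D^2+n^2)$. Also $n^2\le\Lambda D^2$, because $D\ge\max\{a,\sqrt n\}$. Hence $\tau_{\rm mix}\le CA^3\Lambda nD^2$, and both statements follow. ■

**Proof of Lemma 3** For $z\in\mathbf Z^n$ let
$$\nu_x(z)=\prod_i(1-|x_i-z_i|)_+.$$
This is the product measure with mean $x$ on the vertices of a lattice cell containing $x$. We write $\mathbf E_x$ for expectation under it. Note that $\int\nu_x(z)\,dx=1$ for each $z$.

**Case 1: $a<100\sqrt n$.** Here $\Lambda\ge cn$, so it suffices to obtain $A=C^n$. Take $L=G(a)+Q$. For $w\in\mathbf Z^n$ fix a nearest state $w^*$, and let $F(x)=\sum_w\nu_x(w)f(w^*)$. For $x\in L$, the states that occur in this sum are within $4\sqrt n$ of $x$.

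Any two states within $4\sqrt n$ of $x$ are joined by a path in $\Omega$ inside $x+5\sqrt nB$. To find it, choose a point of $K(a)$ in each of the two cubes and follow the cubes that meet the segment between them. Both the volume of this ball and its number of lattice points are at most $C^n$.

Let $e(x)$ be the part of $\mathcal E(f)$ coming from edges in the ball. The values of $f$ at two such states differ by at most $(C^ne(x))^{1/2}$. Therefore $|\nabla F(x)|^2\le C^ne(x)$, and $(F(x)-f(z))^2\le C^ne(x)$ when $z\in\Omega$ and $x\in z+Q$. We also have $\int e\le C^n\mathcal E(f)$ and $\int_L|F|\le C^n\sum|f|$. These give (5).

**Case 2: $a\ge100\sqrt n$.** Put
$$h=50\max\{1,n/a\},\qquad L=G(a-h),\qquad \Omega^\circ=\{z\in\Omega:d(z)\le a-2h\}.$$
Then $h\le a/200$, $h\le\sqrt n/2$ and $ah=50\max\{a,n\}$. For $x\in L$ define
$$T_x(z)=\frac{|z-q(x)|^2-a^2}{4a},\qquad \chi_x(z)=\min\{1,(-1-T_x(z))_+\},\qquad F(x)=\frac{\mathbf E_x[\chi_xf]}{\mathbf E_x\chi_x}.$$
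If $T_x(z)\le0$ then $z\in\Omega$, so only values of $f$ on $\Omega$ are used.

On the vertices of the cell, $T_x$ agrees with an affine function whose gradient has length at most $(a+\sqrt n/2)/(2a)\le1$. Moreover
$$\mathbf E_xT_x\le\frac{(a-h)^2+n/4-a^2}{4a}\le-12.$$
Chebyshev's inequality gives $\mathbf E_x\chi_x\ge\frac12$. Thus $F$ is Lipschitz and $\int_L|F|\le2\sum|f|$.

*The gradient.* Fix $x$ in the interior of a cell. Let $z^i$ be the vertex of that cell that differs from $z$ only in coordinate $i$, and set
$$e(x)=\sum_i\mathbf E_x\big[(f(z)-f(z^i))^2;\ T_x(z)\le0,\ T_x(z^i)\le0\big].$$
Then $\int_Le\le2\mathcal E(f)$. Proposition 2 gives a constant $\kappa$ such that $g=f-\kappa$ satisfies $\mathbf E_x[g^2;T_x\le0]\le16e(x)$. We hold $\kappa$ fixed and differentiate $\mathbf E_x[\chi_xg]$.

Differentiating $\nu_x$ gives a vector of squared length at most
$$\sum_i\mathbf E_x\big((\chi_xg)(z^i)-(\chi_xg)(z)\big)^2.$$
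The difference vanishes unless $T_x\le0$ at both ends. In that case it equals
$$\chi_x(z^i)\big(g(z^i)-g(z)\big)+g(z)\big(\chi_x(z^i)-\chi_x(z)\big).$$
Since $\sum_i(\chi_x(z^i)-\chi_x(z))^2\le1$, the squared length is at most $34e(x)$.

As a function of $x$, $\chi_x(z)$ is 1-Lipschitz, and it is locally zero where $T_x(z)>0$. Differentiating it therefore contributes a vector of length at most $4\sqrt{e(x)}$. The same reasoning gives $|\nabla\mathbf E_x\chi_x|\le2$. Also $|\mathbf E_x[\chi_xg]|\le4\sqrt{e(x)}$. Hence, for almost every $x\in L$,
$$|\nabla F(x)|^2\le Ce(x),\qquad \mathbf E_x\big[(f-F(x))^2;\ T_x\le0\big]\le Ce(x).\tag{8}$$
This proves the first inequality of (5). It remains to prove the second.

*Deep states.* Fix $z\in\Omega^\circ$, and give $x=z+\xi$ the density $\nu_x(z)$. The $\xi_i$ are independent and lie in $[-1,1]$, with mean 0 and variance $1/6$. So $|\xi\cdot y(z)|\le a$ with probability at least $5/6$. On that event $|\xi\cdot y(x)|\le a+n$, and
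$$d(x)^2\le|y(z)+\xi|^2\le(a-2h)^2+2a+n\le(a-h)^2,$$
$$|z-q(x)|^2=|y(x)-\xi|^2\le(a-h)^2+2a+3n\le a^2.$$
That is, $x\in L$ and $T_x(z)\le0$. With (8) we obtain
$$\frac56\sum_{\Omega^\circ}f^2\le\int_L\mathbf E_x[f^2;T_x\le0]\,dx\le2\int_LF^2+C\mathcal E(f).\tag{9}$$

*The other states.* We carry these into $\Omega^\circ$ by the auxiliary chain of Proposition 3. Take $V_i=\operatorname{sign}(y_i)(|y_i|-1)_+$ and $b=a$.

A jump in coordinate $i$ lowers $d^2$ by at least $2|y_i|-1\ge2|V_i|$. So the chain never leaves $\Omega$, and it stays in $\Omega^\circ$ once it arrives. Before that, $d^2$ falls at expected rate at least
$$2|V|^2\ge2(a-2h-\sqrt n)^2\ge a^2.$$
Its total fall up to arrival is at most $a^2-(a-2h-1)^2\le5ah$. The expected arrival time is thus at most $5h/a$.

Proposition 3 therefore applies with $t=10h/a$ and $p=\frac12$. Both $nt$ and $(bt)^2$ are $O(\Lambda)$. Together with (9), this proves (5) with $A=e^{C\Lambda}$.

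*Rounded bodies.* Assume now the hypotheses of Theorem 2(i). If $a>n$ then $\Lambda\le2$ and we are done. So suppose $a\le n$, whence $r\le\sqrt n$. Let $o$ be the centre of the two balls, and use instead $V(z)=z-o$ and $b=3r\rho$.

Let $Y=a^2-d^2$ along the chain. We set $Y=0$ when the chain is killed, which only increases its increments. The point $q(z)$ maximises $w\mapsto y(z)\cdot w$ over $G\supseteq o+\rho B$, so $y\cdot V\ge\rho d$. On $\Omega\setminus\Omega^\circ$ the drift of $Y$ is therefore at least
$$2y\cdot V-\sum_i|V_i|\ge\rho a-3r\rho\sqrt n\ge\rho a/2.$$

Let $\zeta$ be the time at which the chain is killed or enters $\Omega^\circ$. Up to and including that time, $0\le Y\le5ah$. Optional stopping gives
$$5ah\,\Pr(X_\zeta\in\Omega^\circ)\ge\mathbf EY_\zeta\ge\tfrac12\rho a\,\mathbf E\zeta.$$
Thus $\mathbf E\zeta\le10h/\rho$ from every start in $\Omega\setminus\Omega^\circ$. The total jump rate is at most $b\sqrt n$, so $\mathbf E\zeta\ge1/(b\sqrt n)$. Hence
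$$\Pr(X_\zeta\in\Omega^\circ)\ge\frac1{30rh\sqrt n}\ge n^{-2}.$$

Put $k=\lceil3\log_2n\rceil$ and $t=40kh/\rho$. By Markov's inequality and the Markov property, $\Pr(\zeta>t/2)\le2^{-k}$. So the chain enters $\Omega^\circ$ by time $t/2$ with probability at least $n^{-2}/2$. It then makes no jump for a time $1/(b\sqrt n)\le t/2$ with probability at least $1/e$.

Since $bt=120khr\le n^2$, Proposition 3 applies with $p=n^{-5}$. Finally $\rho\ge n^{3/2}$ gives $nt\le20k$. Together with (9), this proves (5) with $A=n^C$. ■

## 4. Technical Results

**Proposition 1** In the notation of §2, let $\mathcal T\subset[0,\frac16]$ be finite and non-empty. There is $u\in[\sigma\sqrt{m/10},\ \sigma\sqrt{2m}]$ such that
$$\sum_{t\in\mathcal T}N(u+\eta,t+\tfrac12)\le2e^{-m/(100\sigma^2)}\sum_{t\in\mathcal T}N(u,t).$$

**Proof** The minimum of $\Phi(x-t\mathbf 1)$ over a cube is a sum of one-dimensional minima. On a grid interval containing $t$ that minimum is zero. On any other it is attained at the endpoint nearest $t$. Consequently, for $\gamma>0$,
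$$\int_0^\infty\gamma e^{-\gamma w}N(\sqrt w,t)\,dw=Z_\gamma(t)^m,\qquad Z_\gamma(t)=1+\sum_{k\in\mathbf Z}e^{-\gamma\varphi(k-t)}.$$
For $\gamma\le1/50$, Poisson summation gives
$$Z_\gamma(t)=1+(1+\vartheta)\sqrt{2\pi/\gamma}\,\exp\Big(-\gamma\,\frac{1-\cos2\pi t}{4\pi^2}\Big),\qquad|\vartheta|\le3e^{-2\pi^2/\gamma}.$$
Let $\beta=\sigma^{-2}\le1/100$, so that $\sqrt{2\pi/\beta}\ge25$. For $t\in\mathcal T$ we have $\cos2\pi t\ge\frac12$, and the formula yields
$$Z_{2\beta}(t)\le\tfrac34Z_\beta(t),\qquad Z_{\beta/2}(t)\le\tfrac32Z_\beta(t),\qquad Z_\beta(t+\tfrac12)\le e^{-\beta/50}Z_\beta(t).$$

Let $I=\{w:m/10\le\beta w\le2m\}$. In the integral with $\gamma=\beta$, the part below $I$ is at most $e^{m/10}Z_{2\beta}(t)^m$. The part above $I$ is at most $2e^{-m}Z_{\beta/2}(t)^m$. Both are exponentially small compared with $Z_\beta(t)^m$, so
$$\int_I\beta e^{-\beta w}N(\sqrt w,t)\,dw\ge\tfrac12Z_\beta(t)^m.$$
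On $I$, the substitution $w'=(\sqrt w+\eta)^2$ satisfies $w'-w\le m/200$ and $dw'/dw\ge1$. Hence
$$\int_I\beta e^{-\beta w}N(\sqrt w+\eta,t+\tfrac12)\,dw\le e^{\beta m/200}Z_\beta(t+\tfrac12)^m\le e^{-\beta m/100}Z_\beta(t)^m.$$
Sum the last two displays over $\mathcal T$. Comparing them shows that $u=\sqrt w$ is as required for some $w\in I$. ■

For the uniform measure, the next statement follows from the Poincaré inequality for monotone sets of Fei and Ferreira Pinto [2025]. We need unequal biases, and so give a direct proof by the standard Lyapunov function method.

**Proposition 2** Let $\nu$ be a product measure of full support on $\{0,1\}^n$. Let $T$ be affine, with gradient of length at most 1 and $\mathbf ET\le-12$, and let $U=\{T\le0\}$. For each $f:U\to\mathbf R$ there is a constant $\kappa$ with
$$\mathbf E[(f-\kappa)^2;U]\le16\,e_U,\qquad\text{where } e_U=\sum_i\mathbf E[(f(z)-f(z^i))^2;\ z,z^i\in U].$$

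**Proof** Put $S=T-\mathbf ET$ and $\Delta_i=S(z^i)-S(z)$. Let $r_i(z)$ be the $\nu$-probability that coordinate $i$ differs from $z_i$. Then $\sum r_i\Delta_i=-S$ and $\sum\Delta_i^2\le1$.

Let $\mathcal D(w)$ be the sum of $\nu(z)r_i(z)(w(z)-w(z^i))^2$ over the unordered edges in $U$. The weight is the same from either end.

Let $\psi$ equal 1 for $S\le3$ and 0 for $S\ge6$, and be linear in $S$ between. Choose $\kappa$ so that $g=f-\kappa$ has $\mathbf E[\psi g]=0$, and put $N=\mathbf E[g^2;U]$. The product rule for differences gives
$$\mathcal D(\psi g),\ \mathcal D((1-\psi)g)\le2e_U+N/9.$$
Every edge touching the support of $\psi$ lies in $U$. So the Efron–Stein inequality gives $\mathbf E(\psi g)^2\le\mathcal D(\psi g)$.

For any $w$ on $U$,
$$(w(z)-w(z^i))^2\ge w(z)^2(1-e^{\Delta_i})+w(z^i)^2(1-e^{-\Delta_i}).$$
Sum this over the edges in $U$. Edges leaving $U$ have $\Delta_i>0$, so including their terms only lowers the result. Since $e^\Delta\le1+\Delta+\Delta^2$ for $|\Delta|\le1$,
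$$\mathcal D(w)\ge\mathbf E\Big[w^2\sum_ir_i(1-e^{\Delta_i});\ U\Big]\ge\mathbf E[w^2(S-1);U].$$
The function $w=(1-\psi)g$ is supported where $S\ge3$, so $\mathbf E[w^2;U]\le\mathcal D(w)$.

Combining the two parts of $g$ gives $N\le4(2e_U+N/9)$, and hence $N\le16e_U$. ■

**Proposition 3** Let $\Omega^\circ\subseteq\Omega\subset\mathbf Z^n$ be finite. Suppose $V:\mathbf Z^n\to\mathbf R^n$ satisfies $|V_i(z+e_i)-V_i(z)|\le1$ for all $z$ and $i$, and $|V|\le b$ on $\Omega$. Let $X$ be the continuous-time chain that jumps from $z$ to $z-\operatorname{sign}(V_i(z))e_i$ at rate $|V_i(z)|$, and is killed on leaving $\Omega$. Let $s$ be an independent uniform time in $[0,t]$. If $\Pr_z(X_s\in\Omega^\circ)\ge p$ for every $z\in\Omega\setminus\Omega^\circ$, then
$$\sum_{\Omega\setminus\Omega^\circ}f^2\le Cp^{-2}e^{2nt}\Big(\sum_{\Omega^\circ}f^2+\sqrt n\,(bt)^2\,\mathcal E(f)\Big).$$

**Proof** The sum of the rates into a state $w$ is at most
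$$\sum_i\big(V_i(w+e_i)_++V_i(w-e_i)_-\big)\le\sum_i|V_i(w)|+2n.$$
This exceeds the rate out of $w$ by at most $2n$. The forward equation therefore gives
$$\sum_{z\in\Omega}\Pr\nolimits_z(X_{t'}=w)\le e^{2nt}\qquad(0\le t'\le t).\tag{10}$$

The expected number of jumps by time $t$ is at most $\sqrt n\,bt$. So with probability at least $p/2$ we have $X_s\in\Omega^\circ$ after at most $J=2\sqrt n\,bt/p$ jumps. Applying Cauchy–Schwarz along the path gives
$$\frac p2f(z)^2\le2\,\mathbf E_z[f(X_s)^2;X_s\in\Omega^\circ]+2J\,\mathbf E_z\sum(\Delta f)^2,$$
where the last sum runs over the jumps within $\Omega$ up to time $t$.

Now sum over $z$. By (10), the first expectation gives each state total weight at most $e^{2nt}$. The second gives each edge total weight at most $2bt\,e^{2nt}$. ■

## 5. Remarks

**Remark 1** The lower bounds concern this particular walk from its worst starting cube. They do not limit other volume algorithms. The traps in Theorem 2 hold very little stationary mass, which is consistent with the results of Lovász and Simonovits for well-spread starts.

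**Remark 2** Already for $K=B$, keeping the volume of $K(\alpha)$ within a constant factor of that of $K$ requires $\alpha=O(1/n)$. Take $\alpha=1/n$ and $r=\sqrt n(n+1)$. Among meshes $\delta\le n^{-3/2}$, Corollary 1 shows that the coarsest one giving polynomial mixing on all such bodies has order $n^{-2}\sqrt{\log n}$. At $\delta=n^{-2}$, Theorem 1 gives mixing in $O(n^8)$ steps. Thus the exponent $5/2$ in the original mesh can be lowered to 2, but not to the value $3/2$ that Dyer, Frieze and Kannan hoped for.

**Remark 3** We have treated the walk defined by exact intersection. We have not analysed the "technical" variant, which the original paper uses to allow for inexact intersection tests.
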